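\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\widehat{p}_h}
\newcommand{\Hvm}{\widehat{H}_{\mathrm{vm}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textit{#1}}}

\title{On exponential concentration of the Von Mises entropy estimator:\\
an elementary proof with application to\\ conditional independence testing}
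\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jamshidi, Ganassali and Kiyavash base their sample complexity bounds for causal discovery on an exponential concentration inequality for the Von Mises estimator of entropy. Their proof rests on uniform concentration of the kernel density estimator, and thus on empirical process theory. We give a one-page proof that needs only Taylor's theorem and the inequalities of Bernstein and McDiarmid. It dispenses with the VC assumption on the kernel and yields a stronger, sub-Gaussian bound, which in turn improves the sample complexity of their conditional independence test. The original proof tacitly assumes that the boundary of the support has no effect. We make this assumption explicit, show that the inequality is false without it, and explain what holds when there is a boundary.
\end{abstract}

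\section{Introduction}

Constraint-based causal discovery runs many conditional independence (CI) tests on one sample, so each test must fail with very small probability. Conditional mutual information is a signed sum of four entropies. A tail bound for an entropy estimator therefore gives a guarantee for the whole procedure.

\citet{jgk}, henceforth JGK, follow this route with the Von Mises estimator $\Hvm$. It fits a kernel density estimator (KDE) $\hp$ on one half of $n$ samples and averages $-\log\hp$ over the other half. Let $p$ be a $\beta$-H\"older density in dimension $d$, bounded below on its compact support. Take the bandwidth $h=\Theta(n^{-1/(2\beta+d)})$ and write
\[
  N:=n^{2\beta/(2\beta+d)} .
\]
The main theorem of JGK (their Theorem~2) asserts that, for some positive constants and all large $n$,
\begin{equation}\label{eq:jgk}
\begin{gathered}
  \dP\big(|\Hvm-H(p)|>\eps\big)\le C_1e^{-C_2N\eps}+C_1'e^{-C_2'\sqrt n\,\eps}\\
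  \text{whenever}\quad \max\big(N^{-1}\log n,\;n^{-1/2}\big)\le\eps\le\eps_0 .
\end{gathered}
\end{equation}
Their proof goes through a tail bound for $\|\hp-p\|_\infty$. That bound comes from \citet{rinaldo} and \citet{gine}, and depends on Talagrand's inequality and on estimates for empirical processes indexed by VC classes. It is used for two purposes: to keep $\hp$ away from the singularity of the logarithm, and to control the quadratic remainder in the Von Mises expansion.

Neither purpose requires a supremum. The logarithm is evaluated at only $n/2$ points, which are independent of $\hp$, so a union bound keeps it away from its singularity. The remainder is needed only in expectation, where it is a variance, because the estimator concentrates around its mean by a bounded differences argument.

One point about the statement needs care. JGK use that $\hp$ has mass one on the support and has bias $O(h^\beta)$ everywhere on it. Both facts follow from their assumptions if the support has no boundary, but not otherwise. In fact \eqref{eq:jgk}, read literally, fails for the uniform density on $[0,1]$. We prove \eqref{eq:jgk} whenever these two facts hold, and hence in every case to which the original argument applies.

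\paragraph{Contributions}
\begin{itemize}
\item[$(i)$] We give an elementary proof of \eqref{eq:jgk}, without the VC assumption and with the smaller right-hand side $e^{-cN}+4e^{-cn\eps^2}$ (Theorem~\ref{th:main}). Its probabilistic part (Theorem~\ref{th:cross}) uses neither smoothness nor the two facts above.
\item[$(ii)$] We verify the two facts on the torus for all kernels allowed by JGK, and on every convex support for a boundary-corrected kernel. We also prove the counterexample just mentioned.
\item[$(iii)$] We recover the guarantees of JGK for CI testing and causal discovery, with a better dependence on the confidence level.
\end{itemize}

\paragraph{Outline of the paper}
Section~\ref{sec:background} fixes notation and states the two inequalities we cite. Section~\ref{sec:theory} contains the concentration results and Section~\ref{sec:causal} their application. The proof of the main theorem occupies Appendices~\ref{app:cross}--\ref{app:main}. Appendix~\ref{app:boundary} concerns supports with a boundary and is not needed for that proof.

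\section*{Related work}

\paragraph{Von Mises estimators}
Data-splitting estimates of entropy go back at least to \citet{gyorfi}. Bounds on the expected error of Von Mises estimators are given by \citet{krishnamurthy} and \citet{kandasamy}, and our computation of the mean is the usual one from this literature. Following \citet{birge}, these papers truncate the KDE. \citet{krishnamurthy} control the truncation with Bernstein's inequality and work with periodic H\"older densities, and we borrow both ideas. Our truncation appears only in the proof, so the estimator needs no known bounds on $p$.

As for tail bounds, \citet{jak} extend \eqref{eq:jgk} to the Kullback--Leibler divergence, again starting from the uniform bound on the KDE. \citet{li} treats a split-sample estimator of mutual information built on transport maps, using bracketing entropy.

\paragraph{Bounded differences for plug-in estimators}
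Moving one sample point changes a KDE by $O(1/n)$ in $L^1$, whatever the bandwidth. \citet{devroye} used this to prove concentration of the $L^1$ error. \citet{liu} and \citet{singh} proved concentration for plug-in functionals such as $-\int\hp\log\hp$, and the bounded differences argument of \citet{singh} is the closest to ours. It does not apply directly to $\Hvm$, because moving one point can change an average over evaluation points by order $1/(nh^d)$. What we add is a reduction to their situation: cut off the logarithm, then integrate out the evaluation points.

\section{Background on kernel density estimation and entropy estimation}\label{sec:background}

The support $\cX$ is a compact subset of $\dR^d$ or the torus $\dR^d/\mathbb{Z}^d$, with Lebesgue measure. Functions on the torus are identified with periodic functions on $\dR^d$. We use multi-index notation, and $\beta$ is a positive integer, as in JGK.

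\begin{definition}[H\"older class]
The class $\Sigma(\beta,L)$ consists of the $\beta$ times differentiable functions $f$ on $\cX$ with $|D^sf|\le L$ for all $|s|=\beta$.
\end{definition}

\begin{definition}[Order of a kernel]
A function $K:\dR^d\to\dR$ is a kernel of order $\beta$ if $\int(1+\|u\|_1^\beta)|K(u)|\dd u<\infty$, $\int K=1$, and $\int u^sK(u)\dd u=0$ for $1\le|s|\le\beta$.
\end{definition}

\subsection{The estimators}

Let $x^{(1)},\dots,x^{(n)}$ be i.i.d.\ with density $p$ on $\cX$, where $n=2m$. The target is $H(p):=-\int_\cX p\log p$. Given measurable weights $k_h:\cX^2\to\dR$, put
\begin{equation}\label{eq:est}
  \hp(x):=\frac1m\sum_{i=1}^m k_h(x,x^{(i)}),\qquad
  p_h(x):=\dE\,\hp(x),\qquad
  \Hvm:=-\frac1m\sum_{j=m+1}^{n}\log\hp(x^{(j)}).
\end{equation}
If one of the logarithms is undefined we set $\Hvm=+\infty$, so all our bounds count this event as an error.

The KDE with kernel $K$ has weights $k_h(x,y)=h^{-d}K((y-x)/h)$. On the torus, $y-x$ is taken in $Q:=[-\frac12,\frac12)^d$ and the weights are divided by their mass $\gamma_h:=\int_{Q/h}K$. This mass tends to $1$ as $h\to0$, and it equals $1$ for small $h$ if $K$ has compact support.

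\subsection{Two classical inequalities}

Both can be found in \citet[Chapters 2 and 6]{blm}. Let $\xi_1,\dots,\xi_m$ be i.i.d.\ and let $s>0$.

\paragraph{Bernstein's inequality}
If $|\xi_1|\le b$ and $\operatorname{Var}\xi_1\le v$, then
\[
  \dP\Big(\Big|\frac1m\sum_{i=1}^m\xi_i-\dE\xi_1\Big|>s\Big)\le2\exp\Big(-\frac{ms^2}{2v+4bs/3}\Big).
\]

\paragraph{McDiarmid's inequality}
If changing any one argument changes $f=f(\xi_1,\dots,\xi_m)$ by at most $b/m$, then $\dP(|f-\dE f|>s)\le2\exp(-2ms^2/b^2)$.

\section{Exponential concentration for entropy estimation}\label{sec:theory}

We first show that $\Hvm$ concentrates around the cross-entropy
\[
  H_h:=-\int_\cX p\log p_h .
\]
It then remains to compare the two deterministic numbers $H_h$ and $H(p)$.

\subsection{Concentration around the cross-entropy}

\begin{assumption}[Assumptions on the kernel]\label{ass:kernel}
$(1a)$ $|K|\le\kappa$ for some $\kappa>0$; $(1b)$ $K$ is of order $\beta$.
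\end{assumption}

JGK also require the translates and dilates of $K$ to form a VC class, which we do not need. In this subsection we use only that, for some $A$ and all $x,y\in\cX$,
\begin{equation}\label{eq:size}
  |k_h(x,y)|\le Ah^{-d},\qquad \int_\cX|k_h(x,\cdot)|\le A,\qquad \int_\cX|k_h(\cdot,y)|\le A .
\end{equation}
Under Assumption~\ref{ass:kernel}, the KDE satisfies \eqref{eq:size} on any $\cX$ for small $h$, with $A=2\max(\kappa,\int|K|)$.

\begin{theorem}[Concentration of $\Hvm$ around $H_h$]\label{th:cross}
Suppose that \eqref{eq:size} holds, and that $p\le p_{\max}$ and $p_h\ge2a>0$ on $\cX$. There are $C_0,c_0>0$, depending only on $A$, $a$ and $p_{\max}$, such that for every even $n$ and every $t>0$,
\[
  \dP\Big(|\Hvm-H_h|>\frac{C_0}{nh^d}+t\Big)\le n\,e^{-c_0nh^d}+4e^{-c_0nt^2}.
\]
\end{theorem}

\subsection{Concentration around the entropy}

\begin{assumption}[Assumptions on the density]\label{ass:density}
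$(2a)$ $p$ has compact support $\cX$; $(2b)$ $p\ge p_{\min}>0$ on $\cX$; $(2c)$ $p\in\Sigma(\beta,L)$.
\end{assumption}

Such a density is continuous on $\cX$, so $p_{\max}:=\max p$ is finite. We use the two facts from the introduction in the form
\begin{equation}\label{eq:bias}
  \int_\cX p_h=1,\qquad \sup_\cX|p_h-p|\le Bh^\beta ,
\end{equation}
with $B$ independent of $h$. JGK use $\int_\cX\hp=1$ to cancel a linear term in the Von Mises expansion. They obtain the bias bound by applying Taylor's theorem to $p(x+hu)$ for all $u$, which presumes that $x+hu$ stays in $\cX$. Without a boundary, both steps are justified by the following standard lemma.

\begin{lemma}[Mass and bias of the KDE]\label{lem:bias}
On the torus, under Assumptions~\ref{ass:kernel} and~\ref{ass:density}, the KDE satisfies \eqref{eq:bias} for all small $h$.
\end{lemma}

\begin{theorem}[Exponential concentration of $\Hvm$]\label{th:main}
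Let $p$ satisfy Assumption~\ref{ass:density} and let $h=\Theta(n^{-1/(2\beta+d)})$. Let $\hp$ be the KDE on the torus with a kernel satisfying Assumption~\ref{ass:kernel} or, more generally, any estimator \eqref{eq:est} on any $\cX$ that satisfies \eqref{eq:size} and \eqref{eq:bias} with fixed $A,B$ for all small $h$. There are $C,c,n_0>0$ such that for all $n\ge n_0$ and $\eps\ge C/N$,
\begin{equation}\label{eq:main}
  \dP\big(|\Hvm-H(p)|>\eps\big)\le e^{-cN}+4e^{-cn\eps^2}.
\end{equation}
In particular, \eqref{eq:jgk} holds with $\eps_0=1$.
\end{theorem}

\subsection{Supports with a boundary}

Condition \eqref{eq:bias} cannot simply be dropped.

\begin{proposition}[Failure without boundary correction]\label{prop:counter}
Let $d=\beta=1$, let $p$ be uniform on $[0,1]\subset\dR$, and use the KDE with $K=\frac12\mathbf 1_{[-1,1]}$ and $h=n^{-1/3}$. All the assumptions listed by JGK hold, but \eqref{eq:jgk} does not.
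\end{proposition}

\begin{remark}[The uncorrected KDE]
Theorem~\ref{th:cross} applies to the uncorrected KDE on any compact $\cX\subset\dR^d$ on which $p_h$ stays bounded away from zero. It shows that the number $\delta_n:=|H_h-H(p)|$ is then the only obstacle to \eqref{eq:jgk}. If $\delta_n=O(N^{-1}+n^{-1/2})$, taking $t=\eps/2$ gives \eqref{eq:jgk} for $\eps$ above a constant multiple of $N^{-1}+n^{-1/2}$. For smaller $\eps$ the bound is trivial once $C_1,C_1'$ are large. Conversely, \eqref{eq:jgk} forces $\delta_n=O(N^{-1}\log n+n^{-1/2})$, since $\Hvm$ is then within this distance of both $H_h$ and $H(p)$ with positive probability. For $\beta>d/2$ the two conditions coincide.
\end{remark}

On convex supports, correcting the kernel restores the theorem without any condition on $p$ at the boundary.

\begin{proposition}[Convex supports]\label{prop:convex}
Let $\cX\subset\dR^d$ be compact and convex with nonempty interior. There are explicit weights $k_h$, $0<h\le1$, depending only on $\cX$ and $\beta$, that satisfy \eqref{eq:size} and \eqref{eq:bias} for every density $p\in\Sigma(\beta,L)$ on $\cX$. With these weights, Theorem~\ref{th:main} applies to every density on $\cX$ satisfying Assumption~\ref{ass:density}.
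\end{proposition}

\section{Application: conditional independence testing and causal discovery}\label{sec:causal}

The test VM-CI of JGK estimates each term of
\[
  I(X;Y\mid\bZ)=H(X,\bZ)+H(Y,\bZ)-H(\bZ)-H(X,Y,\bZ)
\]
by $\Hvm$, and reports dependence if the result exceeds $I_{\min}/2$. Consider a deterministic constraint-based algorithm, such as PC or GS, and the $T$ queries it makes when every query is answered correctly. A single test is the case $T=1$.

\begin{corollary}[Sample complexity with VM-CI]\label{cor:ci}
Suppose that in each of these queries $I(X;Y\mid\bZ)$ is either $0$ or larger than $I_{\min}$. Suppose also that the densities involved have dimension at most $D<2\beta$ and, with their estimators, satisfy the hypotheses of Theorem~\ref{th:main} with common constants. Let $\alpha\in(0,1)$ and $\Lambda:=\log(20T/\alpha)$. With probability at least $1-\alpha$, the algorithm has the same output with VM-CI as with a perfect oracle, provided that
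\[
  n\ge C'\Big(\frac{\Lambda}{I_{\min}^2}+\Lambda^{1+D/(2\beta)}\Big),
\]
where $C'$ does not depend on $T$, $\alpha$ or $I_{\min}$.
\end{corollary}

For comparison, \eqref{eq:jgk} leads to a sample size of order $\Lambda^2/I_{\min}^2$.

\section{Conclusion}

Exponential concentration of the Von Mises entropy estimator does not require uniform control of the KDE. A pointwise tail bound, a variance bound and bounded differences suffice, and they give a sharper inequality for a larger class of kernels. Smoothness and the shape of the support matter only through the deterministic function $p_h$.

\begin{thebibliography}{99}

\bibitem[Birg\'e and Massart(1995)]{birge}
L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Annals of Statistics}, 23:11--29, 1995.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

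\bibitem[Devroye(1991)]{devroye}
L.~Devroye. Exponential inequalities in nonparametric estimation. In \emph{Nonparametric Functional Estimation and Related Topics}. Kluwer, 1991.

\bibitem[Gasser et~al.(1985)]{gasser}
T.~Gasser, H.-G.~M\"uller and V.~Mammitzsch. Kernels for nonparametric curve estimation. \emph{Journal of the Royal Statistical Society B}, 47:238--252, 1985.

\bibitem[Gin\'e and Guillou(2002)]{gine}
E.~Gin\'e and A.~Guillou. Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Annales de l'Institut Henri Poincar\'e (B)}, 38:907--921, 2002.

\bibitem[Gy\"orfi and van~der Meulen(1987)]{gyorfi}
L.~Gy\"orfi and E.~C. van~der Meulen. Density-free convergence properties of various estimators of entropy. \emph{Computational Statistics \& Data Analysis}, 5:425--436, 1987.

\bibitem[Jamshidi et~al.(2023)]{jgk}
F.~Jamshidi, L.~Ganassali and N.~Kiyavash. On sample complexity of conditional independence testing with Von Mises estimator with application to causal discovery. arXiv:2310.13553, 2023.

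\bibitem[Jamshidi et~al.(2025)]{jak}
F.~Jamshidi, S.~Akbari and N.~Kiyavash. Sample complexity of nonparametric closeness testing for continuous distributions and its application to causal discovery with hidden confounding. arXiv:2503.07475, 2025.

\bibitem[Kandasamy et~al.(2015)]{kandasamy}
K.~Kandasamy, A.~Krishnamurthy, B.~P\'oczos, L.~Wasserman and J.~M. Robins. Nonparametric von Mises estimators for entropies, divergences and mutual informations. In \emph{Advances in Neural Information Processing Systems}, 2015. See also arXiv:1411.4342.

\bibitem[Krishnamurthy et~al.(2014)]{krishnamurthy}
A.~Krishnamurthy, K.~Kandasamy, B.~P\'oczos and L.~Wasserman. Nonparametric estimation of R\'enyi divergence and friends. In \emph{International Conference on Machine Learning}, 2014. arXiv:1402.2966.

\bibitem[Li(2026)]{li}
F.~Li. Mutual information estimation via triangular transport maps: finite sample guarantees and sample allocation. arXiv:2611.00471, 2026.

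\bibitem[Liu et~al.(2012)]{liu}
H.~Liu, J.~Lafferty and L.~Wasserman. Exponential concentration for mutual information estimation with application to forests. In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem[Rinaldo and Wasserman(2010)]{rinaldo}
A.~Rinaldo and L.~Wasserman. Generalized density clustering. \emph{Annals of Statistics}, 38:2678--2722, 2010.

\bibitem[Singh and P\'oczos(2014)]{singh}
S.~Singh and B.~P\'oczos. Exponential concentration of a density functional estimator. In \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1603.08584.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:cross}}\label{app:cross}

\begin{proof}
Fix $x\in\cX$. By \eqref{eq:size}, $\hp(x)$ is an average of $m$ i.i.d.\ variables with absolute value at most $Ah^{-d}$, second moment at most $A^2p_{\max}h^{-d}$, and mean $p_h(x)\in[2a,Ap_{\max}]$.

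Choose a smooth, compactly supported $\ell:\dR\to\dR$ that equals $\log$ on $J:=[a,Ap_{\max}+a]$, and let $M$ bound $|\ell|$, $|\ell'|$ and $|\ell''|$. Define
\[
  G:=-\frac1m\sum_{j=m+1}^n\ell\big(\hp(x^{(j)})\big),\qquad
  F:=\dE\big[G\mid x^{(1)},\dots,x^{(m)}\big]=-\int_\cX p\,\ell(\hp).
\]

\step{Removing the cutoff.}
For each fixed $x$, Bernstein's inequality gives
\[
  \dP\big(\hp(x)\notin J\big)\le\dP\big(|\hp(x)-p_h(x)|>a\big)
  \le2\exp\Big(-\frac{mh^da^2}{2A^2p_{\max}+4Aa/3}\Big).
\]
The $m$ evaluation points are independent of $\hp$, so the same bound holds at each of them. If $\hp$ lies in $J$ at all of them, then $\Hvm=G$. Hence, for $c_0$ small enough,
\begin{equation}\label{eq:one}
  \dP(\Hvm\ne G)\le n\,e^{-c_0nh^d}.
\end{equation}

\step{Locating the mean.}
Expand $\ell(\hp(x))$ around $p_h(x)\in J$. The linear term has mean zero, so
\[
  \big|\dE\,\ell(\hp(x))-\log p_h(x)\big|\le\frac M2\operatorname{Var}\hp(x)\le\frac{MA^2p_{\max}}{nh^d}.
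\]
Integrating against $p$, with $C_0:=MA^2p_{\max}$, we get
\begin{equation}\label{eq:two}
  |\dE F-H_h|\le\frac{C_0}{nh^d}.
\end{equation}

\step{Bounding the fluctuations.}
Changing one point of the second half of the sample changes $G$ by at most $2M/m$. By \eqref{eq:size}, changing one point of the first half changes $\hp$ by at most $2A/m$ in $L^1(\cX)$, and therefore changes $F$ by at most $2MAp_{\max}/m$. Apply McDiarmid's inequality to $G$ conditionally on the first half, and then to $F$. For $c_0$ small enough,
\begin{equation}\label{eq:three}
  \dP(|G-F|>t/2)+\dP(|F-\dE F|>t/2)\le4e^{-c_0nt^2}.
\end{equation}
Outside the events in \eqref{eq:one} and \eqref{eq:three} we have $|\Hvm-\dE F|\le t$. Together with \eqref{eq:two}, this proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}

\begin{proof}
We have $\int_\cX k_h(\cdot,y)=1$ for every $y$, so $\int_\cX p_h=1$. The bias computation is the classical one \citep[Section 1.2]{tsybakov}. Fix $x$ and put $g(u):=K(u)\,(p(x+hu)-p(x))$, so that
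\[
  p_h(x)-p(x)=\gamma_h^{-1}\int_{Q/h}g .
\]
Let $\mu:=\int\|u\|_1^\beta|K(u)|\dd u$. By Taylor's theorem, $p(x+hu)-p(x)$ is within $Lh^\beta\|u\|_1^\beta$ of a polynomial in $u$ that has degree less than $\beta$ and vanishes at $0$. This polynomial integrates to zero against $K$, so $|\int_{\dR^d}g|\le L\mu h^\beta$. Outside $Q/h$ we have $2h\|u\|_1\ge1$, so the integral of $|g|$ there is at most $p_{\max}\mu(2h)^\beta$. As soon as $\gamma_h\ge\frac12$, \eqref{eq:bias} holds with $B=2\mu(L+2^\beta p_{\max})$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
By Lemma~\ref{lem:bias}, \eqref{eq:size} and \eqref{eq:bias} hold in both cases of the theorem. Let $r:=p_h/p-1$. By \eqref{eq:bias}, $\int_\cX pr=0$, and $|r|\le Bh^\beta/p_{\min}\le\frac12$ for large $n$. Since $0\le z-\log(1+z)\le z^2$ for $|z|\le\frac12$,
\[
  0\le H_h-H(p)=\int_\cX p\,\big(r-\log(1+r)\big)\le\frac{B^2h^{2\beta}}{p_{\min}^2}.
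\]
Moreover $p_h\ge p_{\min}/2$, so Theorem~\ref{th:cross} applies with $a=p_{\min}/4$.

Both $h^{2\beta}$ and $1/(nh^d)$ are $\Theta(1/N)$. If $C$ is large enough and $\eps\ge C/N$, we therefore have $|H_h-H(p)|+C_0/(nh^d)\le\eps/2$. Taking $t=\eps/2$ gives
\[
  \dP\big(|\Hvm-H(p)|>\eps\big)\le n\,e^{-c_0nh^d}+4e^{-c_0n\eps^2/4}.
\]
Since $\log n=o(N)$, this implies \eqref{eq:main} for some $c>0$ and all large $n$.

Finally, let $\max(N^{-1}\log n,n^{-1/2})\le\eps\le1$. Then $\eps\ge C/N$ for large $n$, while $N\ge N\eps$ and $n\eps^2\ge\sqrt n\,\eps$. So \eqref{eq:main} implies \eqref{eq:jgk} with $C_1=1$, $C_1'=4$ and $C_2=C_2'=c$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ci}}

\begin{proof}
The $T$ queries involve at most $4T$ entropies. If each is estimated to within $\eps:=I_{\min}/8$, all $T$ answers are correct, and by induction the algorithm follows the same run as with the oracle. For each entropy, $N\ge n^{2\beta/(2\beta+D)}\ge\sqrt n$. Hence $\eps\ge C/N$ and $n\ge n_0$ when $C'$ is large. By \eqref{eq:main}, the failure probability is at most
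\[
  4T\Big(\exp\big(-cn^{2\beta/(2\beta+D)}\big)+4\exp\big(-cnI_{\min}^2/64\big)\Big),
\]
which is at most $20Te^{-\Lambda}=\alpha$ when $C'$ is large.
\end{proof}

\section{Further on supports with a boundary}\label{app:boundary}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
The kernel is bounded and of order $1$, and intervals form a VC class. The density satisfies Assumption~\ref{ass:density}, and $H(p)=0$. For $h\le\frac12$ and $x\in[0,1]$,
\[
  p_h(x)=\min\Big(1,\ \frac12+\frac{x}{2h},\ \frac12+\frac{1-x}{2h}\Big)\ge\frac12,
  \qquad\text{so}\qquad
  H_h\ge\int_0^1(1-p_h)=\frac h2 .
\]
Apply Theorem~\ref{th:cross} with $t=h/8$. Here $1/(nh)=h^2=o(h)$ and $nt^2=n^{1/3}/64$. With probability tending to $1$, $\Hvm$ is therefore finite and larger than $h/4$. But $\eps=h/4$ lies in the range of \eqref{eq:jgk} for large $n$, and for this $\eps$ the right-hand side of \eqref{eq:jgk} tends to $0$.
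\end{proof}

\subsection{Proof of Proposition~\ref{prop:convex}}

We use a boundary kernel in the spirit of \citet{gasser}, built from orthogonal polynomials as in \citet[Section 1.2.2]{tsybakov}, and then adjust its mass.

\begin{proof}
Let $(\phi_j)$ be an orthonormal basis, in $L^2(\cX)$, of the polynomials of degree at most $\beta$. Put $R(x,z):=\sum_j\phi_j(x)\phi_j(z)\mathbf 1_\cX(z)$ for $x\in\cX$ and $z\in\dR^d$. This function is bounded, and $\int R(x,z)q(z)\dd z=q(x)$ for every such polynomial $q$. Define
\[
  k_h^0(x,y):=h^{-d}R\Big(x,\,x+\frac{y-x}{h}\Big),\qquad
  k_h(x,y):=k_h^0(x,y)+\frac{1-\int_\cX k_h^0(\cdot,y)}{\operatorname{Vol}(\cX)} .
\]
The weight $k_h^0$ is $O(h^{-d})$ and vanishes unless $\|y-x\|_1=O(h)$, so it satisfies \eqref{eq:size}. The added term is then bounded uniformly in $h$, so $k_h$ satisfies \eqref{eq:size} too. By construction $\int_\cX k_h(\cdot,y)=1$, which gives $\int_\cX p_h=1$.

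By convexity, $x+h(z-x)\in\cX$ for all $x,z\in\cX$. Thus
\[
  p_h^0(x):=\int_\cX k_h^0(x,y)p(y)\dd y=\int_\cX R(x,z)\,p\big(x+h(z-x)\big)\dd z=p(x)+O(h^\beta)
\]
uniformly in $x$, by Taylor's theorem at $x$ and the reproducing property of $R$. Finally, $p_h-p_h^0$ is the constant $\operatorname{Vol}(\cX)^{-1}\int_\cX(p-p_h^0)$, which is also $O(h^\beta)$. This proves \eqref{eq:bias}.
\end{proof}

\end{document}
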